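# Late Resets in Timed CLTLoc Games: A Computability Threshold at One Time Unit on General Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Timed CLTLoc Game (TCG), the controller decides whether to reset the external clocks of the winning condition before it sees the outcome of each move. These clocks do not affect the arena, so the decision could be taken later. We allow it to be late by $\lambda$ time units and study the *critical latency* $\lambda^*$, the infimum of the latencies with which the controller wins.

On general arenas, where the controller loses a Zeno play exactly when it chooses infinitely many of its delays, there is a sharp threshold at one time unit. The number $\min(\lambda^*,1)$ can be computed to any precision in triply exponential time, although unboundedly many decisions may be pending, and this task is 3EXPTIME-hard. No algorithm, however, distinguishes $\lambda^*<1$ from $\lambda^*=\infty$. Solving games with latency $\lambda$ is undecidable for every rational $\lambda>0$ and every real $\lambda\ge1$, already for reachability. It is decidable, given the digits of $\lambda$, for all but countably many $\lambda<1$. On strongly non-Zeno arenas, every rational latency is decidable and $\lambda^*$ is computable.

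## 1 Introduction

Manini, Rossi and San Pietro [14] introduced TCGs to model a controller that chooses actions while its environment resolves their outcomes. Objectives are written in Constraint LTL over clocks (CLTLoc). They may mention *external* clocks, which do not belong to the arena and are reset by a policy of the controller. This policy must fix the resets of a move before the environment reacts.

Actions have to be chosen in real time, but the reset of an external clock is only bookkeeping. For instance, suppose that a human operator picks up several parts, and that a requirement bounds the age of the part that is eventually mounted. A robot with a timestamped log can wait, see which part is chosen, and start its stopwatch retroactively. This raises the following question: *how late must the reset policy be allowed to be for the controller to win, and can this latency be computed?*

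The answer depends on how Zeno plays are treated. The development in [14] assumes strongly non-Zeno arenas, and mentions punishing the responsible player as an alternative. We treat both options, and they behave very differently.

Two facts govern general arenas. First, if the latency is below one, then a clock whose reset is still undecided has a value below one. Integer constants cannot yet tell its many possible positive values apart, and this yields a finite abstraction. Second, the latency is itself a measuring device. The controller can prove that a duration is at most $\lambda$ by predicting, at its start, a bit revealed at its end. For rational $\lambda$, chains of such proofs also give lower bounds, and this suffices to simulate a Turing machine.

**Related works.** Lookahead counted in letters is the subject of untimed *delay games* [8, 9, 10, 17], which are 3EXPTIME-complete for LTL [11]. From this line of work, and from [6], we borrow the idea of summarizing a block of input by its effects on an automaton.

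The closest timed work is by Larsen and Zimmermann [12], where control actions take effect late. That is a handicap for the controller, whereas latency is an advantage. They prove undecidability in general, and decidability when boundedly many actions are pending. Our positive results below one time unit need no such bound.

Resolving the nondeterminism of a timed automaton without lookahead is studied as history-determinism [4]. Resolving it with full hindsight makes synthesis undecidable even for one clock [13]. We know of no earlier study of the real-time lookaheads between these extremes. Our reduction adapts Alur and Dill's encoding of computations by copying events at a fixed distance [1], but here the distance need not be an integer. Section 6 uses the observation, familiar from determinization [3], that strong non-Zenoness bounds the number of events per time unit.

**Contributions.** For general arenas, we prove that:

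1. $\min(\lambda^*,1)$ can be approximated in triply exponential time for arbitrary CLTLoc conditions, with a matching lower bound (Theorems 4.4 and 4.5);
2. solving is decidable relative to $\lambda$ for all but countably many $\lambda\in(0,1)$, and outright decidable for a dense set of them (Corollary 4.6);
3. solving reachability games is undecidable for every rational $\lambda>0$ and every real $\lambda\ge1$, and the cut-off 1 in the first item cannot be raised (Corollary 5.3).

For strongly non-Zeno arenas, we show that every rational latency is decidable and that $\lambda^*$ is computable (Theorem 6.2).

Section 2 recalls the background and Section 3 defines late resets. Sections 4 and 5 contain the positive and negative results for general arenas. Section 6 treats strongly non-Zeno arenas, and Section 7 concludes.

## 2 Theoretical Background

**Timed CLTLoc Games.** A *Timed Arena* $\mathcal A$ is a timed automaton with clocks $X$, an initial location, and locations $Q$ partitioned into controller locations $Q_{\mathbf c}$ and environment locations $Q_{\mathbf e}$. All constants are natural numbers, written in binary.

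In a *move*, the controller picks an action. The owner of the current location then picks a delay after which some transition with that action is enabled. Finally, the environment picks one such transition. An action for which such a delay exists is *playable*. Only playable actions may be picked, and every reachable configuration is assumed to have one.

A *play* $\rho$ is an infinite sequence of moves from the initial configuration. Move $i\ge1$ leads to position $i$ at time $t_i$, and $t_0=0$. A *strategy* $\sigma$ maps each finite prefix to the controller's next choice.

A TCG is a pair $\mathcal T=(\mathcal A,\mathcal W)$. The winning condition $\mathcal W$ is built with Boolean connectives, $\bigcirc$ and $\mathbf U$ from locations and from constraints $x\sim k$. Here $k\in\mathbb N$ and $x\in X\cup Z$, where $Z$ is the set of external clocks. A *reachability* condition has the form $\varphi\,\mathbf U\,\psi$, with no temporal operators in $\varphi$ and $\psi$.

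The formula is evaluated on a play together with a *reset sequence* $R_1,R_2,\ldots\subseteq Z$. At position $i$, a clock $z\in Z$ has value $t_i-t_k$, where $k\le i$ is the last index with $z\in R_k$, or $k=0$ if there is none. In [14], $R_i$ is a function of the prefix ending at position $i-1$.

**Zeno plays.** A play is *divergent* if $t_i\to\infty$, and *Zeno* otherwise. In the spirit of [5], the controller wins a Zeno play exactly when that play visits $Q_{\mathbf c}$ finitely often. An arena is *strongly non-Zeno* [2] if every cycle of its location graph, for some clock $x$, both resets $x$ and has a guard implying $x\ge1$. Such arenas have no Zeno plays.

**Regions.** Let $c\ge1$ bound all constants of $\mathcal T$. The *class* of a value is the set among $\{0\},(0,1),\{1\},\dots,\{c\},(c,\infty)$ that contains it. Two valuations are *region equivalent*, written $v\cong v'$, if each clock has the same class in both and the fractional parts of any two clocks not exceeding $c$ are ordered in the same way. This is a condition on single clocks and on pairs of clocks.

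If $v\cong v'$, then for every $\delta\ge0$ there is $\delta'\ge0$ with $v+\delta\cong v'+\delta'$ [1]. By adding a clock of value zero, we can also ensure that $\delta'>0$ exactly when $\delta>0$.

**Lemma 2.1.** *If $v\cong v'$ and every clock has the same class in $v+\delta$ and in $v'+\delta'$, then $v+\delta\cong v'+\delta'$.*

*Proof.* Two clocks that do not exceed $c$ after the delay did not exceed $c$ before it. Their difference therefore compares with each integer in the same way in $v$ and in $v'$. Delays preserve differences. Together with the integer parts, these comparisons determine the order of the fractional parts. ∎

**Automata and finite games.** Read as an LTL formula over its atoms, $\mathcal W$ has an equivalent deterministic parity automaton $\mathcal D$ with doubly exponentially many states and exponentially many priorities [15]. We take priorities to be positive, and a run accepts if the largest one seen infinitely often is even. A Muller game with $s$ vertices and $k$ colors can be solved in time $(s\cdot k!)^{O(k)}$, and its winner has a computable finite-memory winning strategy [7].

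## 3 Timed CLTLoc Games with Late Resets

For a divergent play $\rho$, let $\rho[\le t]$ and $\rho[<t]$ be the prefixes formed by the moves at times $\le t$ and $<t$, respectively.

**Definition 3.1 (Latency).** A *policy* is a function $\nabla$ that maps an index and a finite prefix to a subset of $Z$. The controller *wins with latency* $\lambda\in\mathbb R_{\ge0}$ if there are $\sigma$ and $\nabla$ such that it wins every Zeno play consistent with $\sigma$, and every divergent play $\rho$ consistent with $\sigma$ satisfies $\mathcal W$ under
$$R_i=\nabla\bigl(i,\rho[\le t_i+\lambda]\bigr).$$
It *wins with hindsight* if the same holds when $R_i$ may depend on all of $\rho$.

Only the resets are late: actions and delays are still chosen in real time. A policy may ignore part of its argument, so winning is monotone in $\lambda$, and the policies of [14] are available for every $\lambda$.

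**Definition 3.2 (Critical latency).** The *critical latency* $\lambda^*(\mathcal T)$ is the infimum of the latencies with which the controller wins, where $\inf\varnothing=\infty$. For fixed $\lambda$, the problem $\mathrm{Solve}(\lambda)$ asks whether the controller wins a given TCG with latency $\lambda$.

**Example 3.3.** Consider an arena with three moves, at times $1$, $t$ and $2$, after which time diverges in a sink. The controller picks $t\in(1,2)$. On the second and third moves, the environment chooses whether to enter a location satisfying $\mathit{heads}$. Let $y$ be external, and put
$$\chi:=(y=0)\leftrightarrow\bigcirc\mathit{heads},\qquad \mathcal W:=\bigcirc\chi\wedge\bigcirc^2\chi .$$
Each of the first two reset decisions must match the environment's next choice. This is possible exactly when $t-1\le\lambda$ and $2-t\le\lambda$. Hence $\lambda^*=1/2$, although all constants are integers.

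## 4 Solving Timed CLTLoc Games with Latency below One

This section first rounds the deadlines to a grid. It then constructs a finite abstraction of the rounded game and establishes the complexity of approximating the critical latency.

### 4.1 Rounding the Deadlines

Fix integers $1\le L<N$, and call $[j/N,(j+1)/N)$ *slot $j$*. The controller *wins on the grid $(N,L)$* if it wins as in Definition 3.1, but with
$$R_i=\nabla\bigl(i,\rho[<(j+L)/N]\bigr)\quad\text{for } t_i \text{ in slot } j.$$

**Lemma 4.1.** *Winning with latency $(L-1)/N$ implies winning on the grid $(N,L)$, which implies winning with latency $L/N$.*

*Proof.* For $t_i$ in slot $j$, we have $t_i+(L-1)/N<(j+L)/N\le t_i+L/N$. ∎

### 4.2 The Record Game

We define a turn-based game $\mathcal H$ of perfect information. While slot $j$ is being played, slots up to $j-L$ are *committed* and slots $j-L+1,\dots,j$ are *pending*. The *base clocks* of $\mathcal H$ are:

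- the clocks in $X$;
- for each $z\in Z$, a clock $\hat z$ holding the time since the last reset of $z$ in a committed slot, or since time 0 if there is none;
- clocks $g_0,\dots,g_{N-1}$, with initial values $g_0=0$ and $g_i=1-i/N$ for $i>0$.

Slot $j$ ends when $g_{(j+1)\bmod N}$ reaches 1, and that clock is then reset.

**Records.** Take a state $d$ of $\mathcal D$, a set $Y\subseteq Z$, and any choice of resets for the moves played so far in slot $j$. Run $\mathcal D$ from $d$ on the corresponding positions. At each of them, evaluate $z\in Z$ as

- the time since its last reset in slot $j$, if there has been one;
- otherwise, as a value in $(0,1)$, if $z\in Y$;
- otherwise, as the value of $\hat z$ at that position.

Let $d'$ be the state reached and $p$ the largest priority entered, with $p=0$ if there was no move. Let $U$ be the set of clocks reset. For $z\in U$, let $u(z)$ be the time from its last reset in slot $j$ to the present.

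The tuple $(d,Y,d',p,U,u)$ is a *record* with *label* $(d,Y,d',p,U)$. We write $S_j$ for the finite set of all records of slot $j$. It can be maintained incrementally. A delay $\delta$ adds $\delta$ to every $u$, in every pending slot. A move replaces each record of the current slot by its $2^{|Z|}$ continuations.

A record of slot $j$ is *legal* if $d$ is the component $d'$ committed for slot $j-1$, and $Y$ is the union of the sets $U$ committed for slots $j-L+1,\dots,j-1$. Slots with negative index are empty. Those up to $-L$ count as committed, with $U=\varnothing$ and with $d'$ the state of $\mathcal D$ after position 0.

**Rules.** A state of $\mathcal H$ consists of a base valuation, the $L$ sets of pending records, and a *finite part*. The finite part holds the location, the stage, the chosen action, $j\bmod N$, the last committed $d'$, and the last $L-1$ committed sets $U$. The stages are:

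1. The controller picks a playable action $a$.
2. The owner of the location has two options. It may pick a delay that ends within the current slot and enables an $a$-transition. Alternatively, it may *wait* until the slot ends, provided that $a$ is still playable then.
3. After a delay, the environment picks the transition, and the game returns to stage 1.
4. After a wait, the controller commits a legal record of the oldest pending slot, and $\hat z$ is set to $u(z)$ for each $z\in U$. That slot is dropped, the next one is opened, and the game returns to stage 2.

A play of $\mathcal H$ with finitely many moves is lost by the owner of its last location. One with finitely many waits is judged as a Zeno play. Any other play is won by the controller exactly when the committed priorities satisfy the parity condition.

**Lemma 4.2.** *The controller wins $\mathcal H$ if, and only if, it wins $\mathcal T$ on the grid $(N,L)$.*

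*Proof.* Take a play of $\mathcal H$ with infinitely many moves and waits. For each slot, take any choice of resets that yields the committed record. Consider a clock $z\in Z$ at a position in slot $j$.

If its last reset lies in one of the slots $j-L+1,\dots,j-1$, then $z\in Y$ by legality. Its true value then lies in $(0,L/N)\subseteq(0,1)$, and no atom distinguishes values in $(0,1)$. In every other case the record uses the exact value of $z$. By induction on $j$, the committed records describe the true run of $\mathcal D$. The parity condition therefore holds exactly when $\mathcal W$ holds under these resets.

Suppose that $(\sigma,\nabla)$ wins on the grid. In $\mathcal H$, the controller follows $\sigma$, splitting its delays at slot boundaries, so it never waits forever. When slot $j$ is to be committed, the prefix played is exactly $\rho[<(j+L)/N]$. The controller commits the legal record produced by the resets that $\nabla$ prescribes. This strategy wins $\mathcal H$.

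Conversely, fix a winning strategy in $\mathcal H$. A prefix in $\mathcal A$ determines a unique history of $\mathcal H$, since its timestamps determine the waits and the strategy determines the commitments. In a controller location the strategy waits only finitely often, so it defines a delay. This gives $\sigma$. The record committed for slot $j$ depends only on $\rho[<(j+L)/N]$. Let $\nabla$ use the lexicographically first choice of resets that yields this record. Then $(\sigma,\nabla)$ wins on the grid. ∎

The sets $S_j$ have unbounded size. We abstract them by comparing each record with the base clocks, but never with another record. Write $v\cup u$ for the joint valuation of the base clocks and the clocks of a record. Two reachable states of $\mathcal H$ are *equivalent* if they have the same finite part, region equivalent base valuations, and, for each pending slot, the same set of pairs
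$$(\text{label of a record},\ \text{region of } v\cup u).$$

**Lemma 4.3.** *This equivalence is a bisimulation of $\mathcal H$. The successors of a class can be computed from the class.*

*Proof.* Every reachable state has two properties:

- (a) every value in a record is at most $L/N<1$;
- (b) every value in a record of an earlier slot is strictly larger than every value in a record of a later slot.

Consider equivalent states with base valuations $v$ and $v'$. Two records of corresponding slots are *partners* if they have the same label and $v\cup u\cong v'\cup u'$. Every record has a partner. We match each step so that partners remain partners.

*Actions and transitions.* Playability and enabledness depend only on the base region, so the same choice is available on both sides. Resets preserve region equivalence. For a given set of external resets, the letter read by $\mathcal D$ depends only on the location, the label and the joint region. Corresponding continuations of partners are therefore partners.

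*Delays and waits.* Match $\delta$ by $\delta'$ such that $v+\delta\cong v'+\delta'$, with $\delta'>0$ exactly when $\delta>0$. The clocks $g_i$ are base clocks, so $\delta'$ is an allowed choice of the same kind. If $\delta=0$, nothing changes. Otherwise, by (a), all record values on both sides lie in $(0,1)$ after the delay. By Lemma 2.1, partners remain partners.

*Commitments.* Match a committed record with values $u$ by a partner with values $u'$. The partner is legal because it has the same label. Let $u_2$ and $u_2'$ belong to partners in a later slot. We claim that
$$v\cup u\cup u_2\cong v'\cup u'\cup u_2'.$$
The only pairs of clocks left to check have one member in $u$ and the other in $u_2$. By (a) and (b), on both sides these values lie in $[0,1)$ and the first is strictly larger. This proves the claim. The new joint valuations arise by deleting, renaming and resetting clocks, which preserves equivalence. The newly opened slot has the same records on both sides.

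In each case, the new class is obtained by standard operations on regions from the old class and a finite description of the choice. That description is an action, a transition, a label with a joint region, or a new base region together with the truth value of $\delta>0$. ∎

### 4.3 Computational Complexity of Approximating the Critical Latency

The three lemmas combine into an algorithm.

**Theorem 4.4.** *Given a TCG $\mathcal T$ and $n\ge1$, a rational number within $2^{-n}$ of $\min(\lambda^*(\mathcal T),1)$ can be computed in time triply exponential in $|\mathcal T|+n$.*

*Proof.* Let $N=2^n$ and $1\le L<N$. There are doubly exponentially many labels, finite parts, and regions over $|X|+2|Z|+N$ clocks. The quotient of $\mathcal H$ therefore has triply exponentially many states, and it can be built in triply exponential time.

Color each commitment by its priority, and each move or wait by its kind and the owner of the location. The objective of $\mathcal H$ is a Muller condition on these exponentially many colors, which the bisimulation respects. The quotient thus has the same winner as $\mathcal H$. By Lemma 4.2, winning on the grid $(N,L)$ is decidable in triply exponential time.

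Let $L$ be the least value for which the controller wins on the grid, or $L=N$ if there is none. Lemma 4.1 gives
$$(L-2)/N\le\min(\lambda^*,1)\le L/N .$$
Return $(L-1)/N$. ∎

For the lower bound we use LTL delay games. Such a game is given by an LTL formula $\chi$ over input and output propositions and a function $f:\mathbb N\to\mathbb N_{>0}$. In round $i$, Player I supplies $f(i)$ input letters and Player O answers with one output letter. Player O wins if the combined word satisfies $\chi$. Deciding whether she wins for some $f$ is 3EXPTIME-hard [11].

**Theorem 4.5.** *Distinguishing $\lambda^*(\mathcal T)=0$ from $\lambda^*(\mathcal T)=\infty$ is 3EXPTIME-hard. Hence so is the task of Theorem 4.4 with $n=2$.*

*Proof.* Let $\chi$ have inputs $1,\dots,k$. The arena has one action, no clocks, and only controller locations. After the initial location, it cycles through locations $(1,b_1),\dots,(k,b_k)$, where the environment picks each bit $b_h$. Each cycle encodes one letter. There is an external clock $z_o$ for each output $o$.

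Let $s:=(1,0)\vee(1,1)$ and $\mathcal W:=\bigcirc\chi'$. The formula $\chi'$ is obtained from $\chi$ by replacing input $h$ with $\bigcirc^{h-1}(h,1)$, output $o$ with $z_o=0$, the operator $\bigcirc$ with $\bigcirc^k$, and $\alpha\,\mathbf U\,\beta$ with $(s\to\alpha)\,\mathbf U\,(s\wedge\beta)$.

Suppose that Player O wins for $f$, and let $\lambda>0$. Her output $i$ depends on the first $F(i)=f(0)+\dots+f(i)$ inputs. Put $n_0=0$ and $n_{l+1}=F(n_l)$. The controller plays cycles $n_l,\dots,n_{l+1}-1$ with positive delays inside $(l\lambda/2,(l+1)\lambda/2)$. Time diverges. The outputs of these cycles depend only on cycles before $n_{l+2}$, which the policy sees. Hence $\lambda^*=0$.

Conversely, suppose that the controller wins with some finite latency. It loses all Zeno plays, so every input word yields a divergent play. Each output letter is then determined by a finite prefix of the input. By König's lemma, for each $i$ a single prefix length works for all inputs. This gives a function $f$ for which Player O wins. ∎

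**Corollary 4.6.** *For all but countably many $\lambda\in(0,1)$, the problem $\mathrm{Solve}(\lambda)$ is decidable with an oracle for the digits of $\lambda$. It is decidable without an oracle for a dense set of $\lambda\in(0,1)$.*

*Proof.* There are countably many TCGs. Suppose that $\lambda\in(0,1)$ is not the critical latency of any of them. Given $\mathcal T$, approximate $\lambda$ and $\min(\lambda^*(\mathcal T),1)$ until they are separated. The controller wins exactly when $\lambda$ is the larger number.

For the second claim, use the time hierarchy theorem to pick a decidable set $E\subseteq\mathbb N$ that is not decidable in elementary time. For rational $a$, the number $a+\sum_{i\in E}4^{-i}$ is computable, but cannot be approximated within $2^{-n}$ in elementary time. By Theorem 4.4, those of these numbers that lie in $(0,1)$ are not critical latencies. ∎

## 5 Undecidability for Rational Latencies

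Throughout this section, fix a rational $r=\ell/m\in(0,1]$ with $m\ge2$. The fraction need not be in lowest terms.

A *cyclic machine* $M$ has a finite alphabet containing $\#$ and $0$, finitely many states including $e_0$ and $\mathit{stop}\ne e_0$, and a transition function $\Delta$. For $n\ge2$, its *$n$-run* is defined by
$$\gamma_1\cdots\gamma_n=\#0^{n-1},\qquad (e_j,\gamma_{n+j})=\Delta(e_{j-1},\gamma_j)\quad(j\ge1).$$
We say that $M$ *halts* if some $n$-run reaches $\mathit{stop}$. The halting problem reduces to this question by the usual simulation on a circular tape. The machine buffers the last two symbols read and rewrites one Turing machine configuration into the next in each pass. It enters a trap state if space runs out.

We use the following conventions for arenas.

- Locations belong to the controller unless stated otherwise.
- Choices of the environment are transitions with the same action and guard.
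- There is a sink whose self-loop takes one time unit. Every other location has an always enabled action *resign* that leads to the sink.
- An instant $\alpha$ is *stored* if it is the last reset time of a designated arena clock plus a fixed integer. Guards can then compare the current time with $\alpha$ plus an integer.

The winning condition will be $\varphi\,\mathbf U\,\psi$ where, for an external clock $w$,
$$\psi:=\mathit{stop}\ \vee\ (\mathit{heads}\wedge0<w\le1)\ \vee\ (\mathit{tails}\wedge w>1).$$
The locations $\mathit{stop}$, $\mathit{heads}$ and $\mathit{tails}$ lead only to the sink.

### 5.1 Measuring Time with the Latency

A *claim* is a statement $\beta-\alpha<r$ or $\beta-\alpha>r$ about stored instants $\alpha$ and $\beta$. A true claim has *margin* $\eta$ if $|\beta-\alpha-r|\ge\eta$. Put
$$(\tau,\tau',h)=\begin{cases}(\alpha+7,\ \beta+7,\ 1)&\text{for the claim }\beta-\alpha<r,\\ (\beta+7,\ \alpha+\ell+7,\ m-1)&\text{for the claim }\beta-\alpha>r.\end{cases}$$
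Since $\ell=mr$, both claims are equivalent to $\tau'-\tau<hr$, with the same margin. The *gadget* for the claim works as follows.

1. The controller makes moves at times $\tau=\xi_0<\xi_1<\dots<\xi_h$, which are stored. Guards require $\xi_{i+1}-\xi_i\le1$ and $\xi_h>\tau'$. On the last of these moves, the environment chooses an index $i<h$.
2. A move, called the *guess*, occurs at time $\xi_i+m$.
3. A move occurs at time $\xi_{i+1}+m$, on which the environment chooses $\mathit{heads}$ or $\mathit{tails}$.

**Lemma 5.1.**

*(i) If the claim is false, then against any strategy and any policy with latency $r$, the environment can prevent $\psi$ from holding in the gadget. If $r=1$, it can do so regardless of the resets.*

*(ii) If the claim is true with margin $\eta\in(0,r)$, and the gadget is entered by time $\min(\alpha,\beta)+7$, then the controller can reach $\psi$ with latency $r-\eta/m$.*

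*Proof.* (i) If the controller completes the first stage, then $\xi_h-\xi_0>\tau'-\tau\ge hr$. Some gap $\xi_{i+1}-\xi_i$ therefore exceeds $r$. For $r=1$ the guards forbid this, so the controller must resign.

Otherwise the environment picks this $i$. Unless the controller resigns, there are two continuations, which first differ more than $r$ time units after the guess. They receive the same resets up to and including the guess. Thus $w$ has the same value just before the last move in both. The environment picks $\mathit{tails}$ if this value is at most 1, and $\mathit{heads}$ otherwise. Then $\psi$ fails, whether or not $w$ is reset on the last move.

(ii) Let $r'=r-\eta/m$ and $\xi_i=\tau+ir'$. Then $\xi_h>\tau+hr-\eta\ge\tau'$. The last move occurs exactly $r'$ after the guess, so the policy sees it. The policy resets $w$ at the guess if the outcome is $\mathit{heads}$, and resets nothing else in the gadget. At $\mathit{heads}$ we get $w=r'\in(0,1]$, and at $\mathit{tails}$ we get $w\ge m>1$. ∎

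### 5.2 Simulating a Cyclic Machine

The arena of $\mathcal T_M$ first produces a sequence of moves called *events*. They are numbered $-1,0,1,\dots$, and each carries a symbol. Event $i$ occurs at time $s_i$. Guards enforce $s_{-1}=6$ and $0<s_{i+1}-s_i\le1$.

**Layout.** The controller produces events $-1,\dots,n$, for some $n\ge2$ of its choice. They carry the word $00\#0^{n-1}$.

**Simulation.** This phase uses environment locations. *Step* $j\ge1$ is event $n+j$. In it, the environment picks the delay and *announces* a symbol. The arena applies $\Delta$ to the current machine state and the announced symbol, and the event carries the resulting symbol. If the new state is $\mathit{stop}$, the move leads to the location $\mathit{stop}$. Instead of performing step 1, the environment may enter, within one time unit, the gadget for

- (C0) $s_n-s_1<r$.

**Challenge.** After any step $j$ that does not reach $\mathit{stop}$, the controller may choose an action *challenge*. This causes a move with delay exactly 1, to a location $c_0$. The controller then moves to $c_1$ and $c_2$ at times $\theta_1$ and $\theta_2$ of its choice, with $0<\theta_2-\theta_1\le2$. Put $\alpha_1=\theta_1-5$ and $\alpha_2=\theta_2-5$.

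With the last action, the controller names a symbol $\gamma'$ and a relation ${\bowtie}\in\{<,>\}$. On that move, the environment selects the gadget for one of the following claims:

- (C1) $s_{n+j-1}-\alpha_1>r$;
- (C2) $s_{n+j-1}-\alpha_2<r$;
- (C3) $s_{n+j}-\alpha_2\bowtie r$, available only if $\gamma'$ is the symbol announced in step $j$.

The arena is finite. Outside the gadgets, its clocks store $s_1$, the times of the last two events, $\theta_1$ and $\theta_2$. Its locations keep the machine state, the relevant symbols and choices, and the event and step numbers modulo 3.

**Winning condition.** The external clocks are $w$ and one clock $z_{\gamma,i}$ for each symbol $\gamma$ and each residue $i$ modulo 3. At event $i$ carrying $\gamma$, except in the location $\mathit{stop}$, the formula $\varphi$ requires
$$(w>1\wedge z_{\gamma,i}=0\wedge\text{all other }z>0)\ \vee\ (w=0\wedge\text{all }z>0).$$
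At $c_0$ it requires all $z>0$. At $c_1$ it requires $\min_\gamma z_{\gamma,j-2}=5$. At $c_2$ it requires $z_{\gamma',j}=5$. Everywhere else $\varphi$ is true.

An event is *recorded* if the first disjunct holds at it. If the second disjunct holds at an event, then $w\le1$ at the next one. So, as long as $\varphi$ holds, the recorded events form an initial segment.

**Theorem 5.2.** *If $M$ halts, then $\lambda^*(\mathcal T_M)<r$. Otherwise the controller does not win $\mathcal T_M$ with latency $r$, and for $r=1$ it does not even win with hindsight.*

*Proof.* **Suppose that the $n$-run first reaches $\mathit{stop}$ at step $K$.** Put
$$\varepsilon=r/n,\qquad\eta=\varepsilon/(2K+2),\qquad r'=r-\eta/m .$$
We show that the controller wins with latency $r'$. It lays out $s_i=6+(i+1)\varepsilon$ for $-1\le i\le n$. Then $s_n-s_0=r$, and (C0) holds with margin $\eta$.

Call step $j$ *acceptable* if it announces $\gamma_j$ and $|s_{n+j}-s_j-r|<\eta$. Suppose that steps $1,\dots,j$ are acceptable, where $0\le j\le K$. Then events $1,\dots,n+j$ carry the symbols of the $n$-run. By induction, each $s_i$ with $i\le n+j$ is within $K\eta$ of $6+(i+1)\varepsilon$. Hence
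$$s_i-s_{i-1}\ge\varepsilon-2K\eta=2\eta\qquad(0\le i\le n+j).\tag{1}$$

At event $i$ carrying $\gamma$, the policy resets $z_{\gamma,i}$ if its visible prefix contains steps $1,\dots,i-1$ and they are all acceptable. Otherwise it resets $w$. If $i\ge2$ and these steps occur and are acceptable, then they are visible, because (1) gives
$$s_{n+i-1}<s_{i-1}+r+\eta\le s_i+r-\eta\le s_i+r' .$$
So the policy takes the first option exactly when steps $1,\dots,i-1$ occur and are acceptable. Such events form an initial segment, on which $w\ge6$. Thus $\varphi$ holds at every event.

The controller wins if $\mathit{stop}$ is reached. By Lemma 5.1(ii), it also wins if (C0) is tested. In the remaining case there is a first unacceptable step $j\le K$, and the recorded events are exactly $-1,\dots,j$.

The controller challenges step $j$ and picks $\theta_1=s_{j-2}+5$ and $\theta_2=s_j+5$. It names $\gamma'=\gamma_j$, and as $\bowtie$ the relation between $s_{n+j}-s_j$ and $r$, chosen arbitrarily if they are equal. We have
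$$|s_{n+j-1}-s_{j-1}-r|<\eta,\tag{2}$$
which for $j=1$ follows from the layout. Location $c_0$ is reached at time $s_{n+j}+1<s_{j-2}+4+\eta<\theta_1$, so these choices are possible. The policy resets nothing on the three challenge moves, and $\varphi$ holds at $c_0$, $c_1$ and $c_2$.

By (1) and (2), claims (C1) and (C2) hold with margin $\eta$. If (C3) is available, then step $j$ announced $\gamma_j$, so its timing was off by at least $\eta$. Then (C3) also holds with margin $\eta$. The gadget is entered at time $\theta_2\le s_{j-2}+7$, so Lemma 5.1(ii) applies. All plays end in the sink and hence diverge. Therefore $\lambda^*\le r'<r$.

**Suppose that $M$ does not halt.** Fix a strategy and a policy with latency $r$. We construct a consistent play that the controller loses.

An endless layout is lost, since it either is a Zeno play in controller locations or never satisfies $\psi$. Resigning before $\psi$ holds is also lost. If $s_n-s_1\ge r$, the environment tests (C0) and wins by Lemma 5.1(i).

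Otherwise the environment performs each step $j$ at time $s_j+r$ and announces $\gamma_j$. These delays are allowed: we have $0<s_{n+1}-s_n<r$, and every later delay repeats an earlier one. If there is no challenge, the play diverges and never reaches $\mathit{stop}$.

Suppose that step $j$ is challenged. If some available claim is false, the environment selects it and wins by Lemma 5.1(i). Assume therefore that all available claims are true. We show that, under every reset sequence, $\varphi$ fails at or before $c_2$, and hence before $\psi$ can hold.

Suppose instead that $\varphi$ holds up to and including $c_2$. The clocks that equal 5 at $c_1$ and at $c_2$ were last reset at times $\alpha_1<\alpha_2$, both in $(0,\theta_1)$. No clock $z$ is reset at $c_0$. So these resets took place at recorded events $i'<i$ with $i'\equiv j-2$ and $i\equiv j\pmod 3$, and event $i$ carries $\gamma'$.

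If $i\ge i'+3$, then event $i'+3$ is recorded, and some $z_{\gamma,j-2}$ is below 5 at $c_1$. This contradicts $\varphi$, so $i'=i-2$ and $i\ge1$. Claims (C1) and (C2) now read
$$s_{i-2}+r<s_{n+j-1}<s_i+r .$$
If $j\ge2$, then $s_{n+j-1}=s_{j-1}+r$, which forces $i=j$. If $j=1$, then $s_n<s_1+r$ gives $i\le2$, and $i\equiv1\pmod 3$ again forces $i=j$.

Thus $\gamma'=\gamma_j$ is the announced symbol, and (C3) is available. But (C3) is false, since $s_{n+j}-s_j=r$. This is a contradiction.

For $r=1$, the play just constructed does not depend on the policy, and it is lost under every reset sequence. So hindsight does not help. ∎

We combine this with a theorem of Sacks [16]: the oracles that compute a given undecidable set form a set of measure zero.

**Corollary 5.3.** *On general arenas:*

*(i) $\mathrm{Solve}(\lambda)$ is undecidable for every rational $\lambda>0$ and every real $\lambda\ge1$, already for reachability conditions.*

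*(ii) For every rational $r\in(0,1]$, it is undecidable whether $\lambda^*(\mathcal T)<r$.*

*(iii) No algorithm distinguishes $\lambda^*(\mathcal T)<1$ from $\lambda^*(\mathcal T)=\infty$. Hence $\min(\lambda^*,b)$ cannot be computed to arbitrary precision for any $b>1$.*

*(iv) For almost every $\lambda>0$, the problem $\mathrm{Solve}(\lambda)$ is decidable with an oracle for $\lambda$ if, and only if, $\lambda<1$.*

*Proof.* Items (i) to (iii) follow from Theorem 5.2. In (i), take $r=\lambda$ for rational $\lambda<1$, and $r=1$ otherwise. In (iii), take $r=1$.

For (iv), the case $\lambda<1$ is Corollary 4.6. If $\lambda\ge1$ and $\mathrm{Solve}(\lambda)$ is decidable relative to $\lambda$, then $\lambda$ computes the halting problem. Such $\lambda$ form a null set. ∎

## 6 Solving Games on Strongly Non-Zeno Arenas

The reduction of Section 5 packs arbitrarily many events into one time unit. The standing assumption of [14] rules this out.

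**Lemma 6.1.** *In a strongly non-Zeno arena, every half-open interval of length 1 contains fewer than $B=(|X|+1)|Q|$ moves.*

*Proof.* At most $|X|$ moves in the interval reset some clock for the first time within it. They divide the remaining moves into at most $|X|+1$ stretches.

A stretch of $|Q|$ moves would contain a cycle, which resets some clock $x$ and requires $x\ge1$. The first reset of $x$ within the interval precedes the stretch. So $x<1$ throughout the stretch, a contradiction. There are therefore at most $|X|+(|X|+1)(|Q|-1)=B-1$ moves. ∎

**Theorem 6.2.** *For TCGs on strongly non-Zeno arenas:*

*(i) Given $\mathcal T$ and a rational $\lambda\ge0$, it is decidable whether the controller wins with latency $\lambda$. For each fixed rational $\lambda$, the problem is EXPTIME-complete for reachability conditions.*

*(ii) It is decidable whether $\lambda^*(\mathcal T)$ is finite. If it is, then it can be computed to any precision.*

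*Proof.* (i) We modify $\mathcal H$ so that individual positions are pending, starting with position 0. For each pending position we keep its location, the truth values of the atoms over $X$, and a clock measuring its age. The *deadline* is the moment at which the oldest pending position reaches age $\lambda$. By Lemma 6.1, at most $B(\lfloor\lambda\rfloor+1)+1$ positions are pending.

In stage 2, the owner may pick a delay that ends no later than the deadline, or any delay if nothing is pending. Alternatively, it may wait until the deadline and undertake to move strictly later, provided that this is possible. An extra clock enforces the undertaking.

After a wait, the controller chooses $R_i$ for each position of age $\lambda$, in order, with $R_0=Z$. The clocks $\hat z$ with $z\in R_i$ are reset at that moment, and $\mathcal D$ reads position $i$ with $\hat z$ in place of $z$. Resets and evaluations are all postponed by the same amount $\lambda$, so $\mathcal D$ reads the correct letters.

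Each wait removes a pending position, so every play has infinitely many moves. It therefore diverges, and every position is eventually read. When $R_i$ is chosen, the prefix played is exactly $\rho[\le t_i+\lambda]$. As in Lemma 4.2, the controller can force $\mathcal D$ to accept exactly when it wins with latency $\lambda$.

After multiplying all constants by the denominator of $\lambda$, ordinary region equivalence is a finite bisimulation of this game. For fixed $\lambda$ and a reachability condition, there are polynomially many clocks and $\mathcal D$ needs only three states. We then obtain a reachability game of exponential size. EXPTIME-hardness is proved in [14] by a reduction whose arenas are strongly non-Zeno and which uses no external clocks.

(ii) Let $\mu=B(c+1)$. By Lemma 6.1, an external clock last reset at least $\mu$ moves ago exceeds $c$. Add clocks to the arena that hold the ages of the last $\mu$ positions.

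A *mode* consists of a state of $\mathcal D$ and, for each $z\in Z$, the number of moves since its last reset, capped at $\mu$. The mode after a move is determined by the previous mode, the reset set, and the new location and region of the extended arena.

Modify $\mathcal H$ as follows. Slots have length 1 and are grouped into *blocks*: after each wait, the controller may *close* the current block. A record of a block is a triple of a starting mode, a largest priority and a final mode, realized by some choice of resets. The game keeps the records of the current block and of the preceding one, which is initially empty. On closing a block, the controller commits a record of the preceding block. That record must start in the last committed final mode, which is initially the mode after position 0.

A play with infinitely many waits and finitely many closings is lost by the controller. All other plays are judged as in $\mathcal H$. Records now contain no real numbers, so regions give a finite Muller game.

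If the controller wins $\mathcal T$ with an integer latency $k\ge1$, it wins this game by closing a block every $k$ time units and committing the records prescribed by its policy.

Conversely, suppose that it wins the finite game. Compute a finite-memory winning strategy, and let $\kappa$ be the number of pairs of a vertex and a memory state. If $\kappa+1$ consecutive waits passed without a closing, some pair would repeat. This would give a reachable cycle with a wait and no closing, and hence a losing play. So every block lasts at most $\kappa+1$ time units. The translation of Lemma 4.2 then yields a win with latency $2\kappa+2$.

Thus $\lambda^*$ is finite exactly when the controller wins the finite game. In that case, bisection of $[0,2\kappa+2]$ using (i) approximates it. ∎

## 7 Conclusion and Future Works

We studied how late the controller of a TCG must be allowed to reset its external clocks. On strongly non-Zeno arenas, the critical latency is computable, and a fixed rational latency leaves the complexity of reachability games unchanged. On general arenas, the critical latency can be approximated up to one time unit and no further. Within $(0,1)$, the latencies for which solving is decidable and those for which it is undecidable are both dense.

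Several questions remain. Our reduction uses several external clocks, and we have not determined how few suffice. We do not know whether $\lambda^*=0$ is decidable on general arenas. Finally, the algorithms have not been implemented, and a practical version would need a symbolic representation of the record sets.
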